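\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\LF}{L^2_{\mathscr{F}}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{{\Large\bf A short proof of existence and uniqueness for coercive backward SPDEs with a spatial-temporal interaction operator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.} We give an elementary proof of the existence and uniqueness theorem of Gou, Huang, Wang and Zhang for backward stochastic partial differential equations with jumps and spatial-temporal dependence. The operator is deterministic, time-independent and coercive, the driver is Lipschitz, the kernel and the data satisfy $L^2$ bounds, and the filtration is generated by the noise. The Dirichlet datum is subject only to an extension condition that is necessary for solvability. The proof applies the Riesz theorem to one inequality for products of scalar martingales and deterministic paths, and ends with one contraction. It needs no approximation scheme, no It\^o formula and no earlier existence theorem for an evolution equation. For a solvable state equation with $C^1$ coefficients satisfying growth conditions, the same inequality gives the sufficient maximum principle under concavity and a corrected form of the necessary one.
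\end{minipage}
\end{center}

\section{Introduction}

Harvesting a population that spreads in a random environment is a control problem for a stochastic partial differential equation (SPDE). A maximum principle for such a problem is expressed through an adjoint backward stochastic partial differential equation (BSPDE). This paper is about solving the BSPDE when the population reacts both to its past and to its surroundings. We begin with the work that led to this equation.

{\O}ksendal \cite{O} obtained a sufficient maximum principle for controlled SPDEs, and {\O}ksendal, Proske and Zhang \cite{OPZ} solved BSPDEs with jumps. Time delay was added by {\O}ksendal, Sulem and Zhang \cite{OSZ}, and averaging in space by Agram et al.\ \cite{AHMO}. Gou, Huang, Wang and Zhang \cite{GHWZ} combined the two effects in one integral operator $S$, recalled in Section 2. With $\by=(X,SX,u,Su)(t,x)$, their system is
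\begin{equation}\label{state}
dX(t,x)=\big(A_xX(t,x)+b(t,x,\by)\big)dt+\sigma(t,x,\by)dB_t+\int_{\R_0}\gamma(t,x,\by,\zeta)\widetilde N(dt,d\zeta)
\end{equation}
on $[0,T]\times D$. The boundary values of $X$ and the values of $(X,u)$ on $[-\delta,0]$ are prescribed, and we have included the harvesting term $-u$ in $b$.

\begin{prob}\label{problem}
Maximize, over a set $\mathcal U^{ad}$ of admissible controls,
$$
J(u)=\E\left[\int_0^T\int_D f(t,x,\by)\,dxdt+\int_D g(x,X(T,x))\,dx\right].
$$
\end{prob}

The main analytic result of \cite{GHWZ} is its Theorem 4.1, on existence and uniqueness for BSPDEs whose driver contains time-advanced values of $S$. The proof there quotes an existence theorem from \cite{OSZ}, applies It\^o's formula to the squared norm, and runs two nested Picard iterations.

Recent variational proofs have the same layers. The linear equation is solved by Galerkin approximation and weak convergence; see \cite{MDST} and \cite[Lemma 2.3]{MZ}. Estimates come from the It\^o formula of Gy\"ongy and Krylov \cite{GK}. The driver is then added by continuation, as in Meng and Zhang \cite{MZ} and, for anticipated equations with jumps, Liu and Wang \cite{LW}; see also \cite{LSW}. These papers allow random operators and prove path regularity in $L^2(D)$, neither of which is part of the theorem considered here. The semigroup method \cite{HP,GMO} gives mild solutions, whose Sobolev regularity needs a further argument. The transposition method for evolution equations \cite{LZ2} starts from the solvability of a forward SPDE.

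It is natural to ask how much of this theory the theorem needs. We show that the It\^o isometry and the representation of \emph{real-valued} martingales are enough. We test the linear equation against products $m(t)v(t)$, where $m$ is a scalar martingale and $v$ is a smooth deterministic path. For finite sums of such products the energy identity is the ordinary product rule. Coercivity turns it into an inequality, and the Riesz theorem then gives at once the solution, its Sobolev regularity, its martingale integrands and the small constant needed for a contraction. No energy identity for the solution itself is required.

The ingredients have a history. Deducing existence from coercivity on a space of test functions is the projection lemma of Lions \cite[Chapter III]{L}, whose short argument is included below. Testing a backward equation against explicit It\^o processes and applying the Riesz theorem is the method of L\"u and Zhang \cite{LZ1} in finite dimensions. These two works are the closest to ours. A related space-time formulation of the forward stochastic heat equation is in \cite{LM}. The exponential weight for anticipating drivers is used by Peng and Yang \cite{PY}, and integrating in time to prove uniqueness is a classical device for evolution equations. Our contribution is to combine these ideas, through the product test processes, into a self-contained proof.

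Section 2 fixes the notation and bounds $S$. Section 3 states and proves the theorem. Section 4, which is not needed for that proof, derives the maximum principles for Problem \ref{problem}.

\section{Preliminaries}

Fix $T,\delta,\varrho>0$ and an open set $D\subset\R^d$ with $C^1$ boundary. Let $B$ be a real Brownian motion. Let $N$ be an independent Poisson random measure with intensity $dt\,\nu(d\zeta)$, where $\nu$ is $\sigma$-finite on $\R_0=\R\setminus\{0\}$, and let $\widetilde N$ be its compensated measure. The filtration $(\F_t)$ is the usual augmentation of the one generated by $B$ and $N$.

\begin{defn}\mbox{}
\begin{itemize}
\item $H=L^2(D)$, $V=W^{1,2}(D)$, and $V_0$ is the closure of $C_0^\infty(D)$ in $V$. Thus $V_0\subset H\subset V_0^*$. Duality products are written $\langle\cdot,\cdot\rangle_*$, and elements of $V^*$ act on $V_0$ by restriction.
\item $K_0=\R\times L^2(\nu)$, $L^2_\nu(H)=L^2(\R_0,\nu;H)$ and $K=L^2(D;K_0)=H\times L^2_\nu(H)$. For $Z=(q,r)$ with values in $K_0$ or $K$, we abbreviate
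$$
Z\,dW=q\,dB_t+\int_{\R_0}r(\zeta)\widetilde N(dt,d\zeta).
$$
\item For a separable Hilbert space $E$, we put $L^2(E)=L^2([0,T]\times\Omega;E)$. Its subspace of predictable processes is $\LF(E)$.
\item For $\beta\in\R$ and a scalar or Hilbert-valued random field $Y$,
$$
\|Y\|_\beta^2=\E\int_0^T\int_D e^{\beta t}|Y(t,x)|^2dxdt .
$$
\end{itemize}
\end{defn}

Processes that agree $dt\otimes d\mathbb P$-a.e.\ are identified. As usual, we take predictable versions of adapted elements of $L^2(E)$, and of $t\mapsto\E[Y(t)|\F_t]$ for $Y\in L^2(E)$. The latter process is the orthogonal projection of $Y$ onto $\LF(E)$. By Jensen's inequality, this projection does not increase any of the norms $\|\cdot\|_\beta$.

Apart from the basic properties of the stochastic integral, we quote one result of stochastic analysis, the martingale representation theorem (see, e.g., \cite{TL}). For every real $\eta\in L^2(\Omega,\F_T)$ there is $z\in\LF(K_0)$ such that
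\begin{equation}\label{mrt}
m(t):=\E[\eta|\F_t]=\E\eta+\int_0^t z\,dW,\qquad 0\le t\le T.
\end{equation}

\begin{defn}
Let $R_\varrho\subset\R^d$ be the open ball of radius $\varrho$ about $0$. Let $Q$ be a deterministic measurable kernel such that, for a constant $M$,
\begin{equation}\label{kernel}
\int_{D\cap(y-R_\varrho)}\int_{s\vee0}^{(s+\delta)\wedge(T+\delta)}|Q(t,s,x,y-x)|^2dtdx\le M
\end{equation}
for a.e.\ $(s,y)\in[-\delta,T+\delta]\times D$. Fields are extended by zero outside $D$. The spatial-temporal interaction operator of \cite{GHWZ} is
$$
SY(t,x)=\overline Y(t,x)=\int_{R_\varrho}\int_{t-\delta}^tQ(t,s,x,y)Y(s,x+y)\,dsdy,\qquad 0\le t\le T+\delta .
$$
\end{defn}

Condition \eqref{kernel} is the kernel condition of \cite{GHWZ}, written up to time $T+\delta$ because the BSPDE evaluates $S$ up to that time. A kernel given only for $t\le T$ may be extended by zero.

\begin{prop}\label{Sbound}
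Put $\kappa^2=\delta|R_\varrho|M$. For every $\beta\ge0$ and every scalar or Hilbert-valued square-integrable field $Y$,
\begin{align}
\|\overline Y(\cdot+\delta)\|_\beta^2&\le\kappa^2\,\E\int_0^{T+\delta}\int_De^{\beta s}|Y(s,y)|^2dyds,\label{adv}\\
\|\overline Y\|_{-\beta}^2&\le\kappa^2\,\E\int_{-\delta}^{T}\int_De^{-\beta s}|Y(s,y)|^2dyds.\label{ret}
\end{align}
\end{prop}

\begin{proof}
The Cauchy--Schwarz inequality gives
$$
|\overline Y(t,x)|^2\le\delta|R_\varrho|\int_{x+R_\varrho}\int_{t-\delta}^t|Q(t,s,x,y-x)|^2|Y(s,y)|^2dsdy .
$$
For \eqref{adv}, multiply by $e^{\beta(t-\delta)}$, which is at most $e^{\beta s}$ under the integral, and integrate over $[\delta,T+\delta]\times D$. For \eqref{ret}, multiply by $e^{-\beta t}\le e^{-\beta s}$ and integrate over $[0,T]\times D$. In both cases Fubini's theorem and \eqref{kernel} finish the proof.
\end{proof}

\section{Existence and Uniqueness}

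The equation to be solved is
\begin{equation}\label{BSPDE}
\begin{cases}
dp=-\big(A_xp-\E[F(t)|\F_t]\big)dt+q\,dB_t+\int_{\R_0}r\,\widetilde N(dt,d\zeta)&\text{on }[0,T]\times D,\\
p=\theta,\quad q=0,\quad r=0&\text{on }[T,T+\delta]\times D,\\
p=\chi&\text{on }[0,T)\times\partial D.
\end{cases}
\end{equation}
Here $Z=(q,r)$ and
$$
F(t)=F\big(t,p(t,x),\overline p(t+\delta,x),Z(t,x),\overline Z(t+\delta,x)\big).
$$
The real function $F$ is jointly measurable and may also depend on $(x,\omega)$.

\begin{assumption}\label{A1}
The operator $A_x:V\to V^*$ is linear and bounded, and does not depend on $(t,\omega)$. For some $\alpha_1>0$ and $\alpha_2\ge0$,
\begin{equation}\label{coercive}
2\langle A_xv,v\rangle_*+\alpha_1\|v\|_V^2\le\alpha_2\|v\|_H^2,\qquad v\in V.
\end{equation}
\end{assumption}

\begin{assumption}\label{A2}\mbox{}
\begin{enumerate}[(i)]
\item $\theta$ is measurable and adapted, and $\E\sup_{T\le t\le T+\delta}\|\theta(t)\|_H^2<\infty$.
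\item $F(\cdot,0)\in\LF(H)$.
\item $|F(t,e)-F(t,e')|^2\le C|e-e'|^2$ for a constant $C$ and all $e,e'\in\R^2\times K_0^2$.
\end{enumerate}
\end{assumption}

These are the two assumptions of \cite[Theorem 4.1]{GHWZ}. That paper does not specify a class of boundary data, so we must do so.

\begin{defn}\label{sol}
A \emph{boundary datum} is the boundary value of a process $\chi\in\LF(V)$ that satisfies
\begin{equation}\label{chi}
\chi(t)=\xi_\chi+\int_t^Th_\chi\,ds-\int_t^TZ_\chi\,dW
\end{equation}
for some $\xi_\chi\in L^2(\Omega,\F_T;H)$, $h_\chi\in\LF(V_0^*)$ and $Z_\chi\in\LF(K)$.

A \emph{solution} of \eqref{BSPDE} is a pair $(p,Z)\in\LF(V)\times\LF(K)$, extended by $(\theta,0)$ to $[T,T+\delta]$, such that $p-\chi\in\LF(V_0)$ and
\begin{equation}\label{integral}
p(t)=\theta(T)+\int_t^T\big(A_xp(s)-\E[F(s)|\F_s]\big)ds-\int_t^TZ\,dW .
\end{equation}
Both equations are meant in $V_0^*$, that is, tested against $C_0^\infty(D)$, for a.e.\ $(t,\omega)$.
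\end{defn}

\begin{remark}
Condition \eqref{chi} holds for $\chi=0$. It is also necessary for solvability, since by \eqref{integral} a solution is itself an extension of the required kind. Thus no solvable case is excluded. The right side of \eqref{integral} is a c\`adl\`ag $V_0^*$-valued version of $p$, and for this version the equation holds for all $t$, almost surely.
\end{remark}

\begin{thm}[{\cite[Theorem 4.1]{GHWZ}}]\label{main}
In the setting of Section 2, let Assumptions \ref{A1} and \ref{A2} hold, and let $\chi$ be a boundary datum as in Definition \ref{sol}. Then \eqref{BSPDE} has exactly one solution $(p,q,r)$. It satisfies
\begin{enumerate}[(i)]
\item $(p(t),q(t),r(t))\in V\times H\times L^2_\nu(H)$ for a.e.\ $(t,\omega)\in[0,T]\times\Omega$;
\item $\E\int_0^T\big(\|p(t)\|_V^2+\|q(t)\|_H^2+\|r(t)\|_{L^2_\nu(H)}^2\big)dt<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\beta>\alpha_2$ and give $\X=\LF(V_0)\times\LF(K)$ the Hilbert norm
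$$
\|(p,Z)\|_\X^2=\E\int_0^Te^{\beta t}\big(\alpha_1\|p\|_V^2+\|Z\|_K^2\big)dt .
$$
The first two steps concern the linear equation
\begin{equation}\label{linear}
p(t)=\xi+\int_t^T(A_xp+h)\,ds-\int_t^TZ\,dW,
\end{equation}
with data $\xi\in L^2(\Omega,\F_T;H)$ and $h\in\LF(V_0^*)$, and unknown $(p,Z)\in\X$.

\medskip
{\bf Step 1: Existence for the linear equation.}
A \emph{test triple} is a finite sum
$$
\tau=(\phi,a,\psi)=\sum_i\,(m_iv_i,\;m_i\dot v_i,\;z_iv_i),
$$
where each $(m_i,z_i)$ is as in \eqref{mrt}, and $v_i\in C^1([0,T];V_0)$ is deterministic with $v_i(0)=0$. Define $\Lambda_\tau\in\X^*$ and $\ell(\tau)\in\R$, both linear in $\tau$, by
\begin{align*}
\Lambda_\tau(p,Z)&=\E\int_0^T\big(\langle p,a\rangle_H-\langle A_xp,\phi\rangle_*+\langle Z,\psi\rangle_K\big)dt,\\
\ell(\tau)&=\E\langle\xi,\phi(T)\rangle_H+\E\int_0^T\langle h,\phi\rangle_*\,dt .
\end{align*}
We claim that, for $(p,Z)\in\X$,
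\begin{equation}\label{weak}
(p,Z)\text{ solves \eqref{linear}}\quad\Longleftrightarrow\quad\Lambda_\tau(p,Z)=\ell(\tau)\ \text{ for all }\tau .
\end{equation}
Let $G\in L^2(V_0^*)$ be the left side of \eqref{linear} minus the right side. Take $\tau=(mv,m\dot v,zv)$ and $\eta=m(T)$. Conditioning and the It\^o isometry give, for a.e.\ $t$,
\begin{align*}
\E\langle G(t),\eta\dot v(t)\rangle_*={}&\E\langle p(t),m(t)\dot v(t)\rangle_H-\E\langle\xi,\eta\dot v(t)\rangle_H\\
&+\E\int_t^T\Big(\langle Z(s),z(s)\dot v(t)\rangle_K-\langle A_xp(s)+h(s),m(s)\dot v(t)\rangle_*\Big)ds .
\end{align*}
Since $\int_0^s\dot v\,dt=v(s)$, integration in $t$ yields
$$
\E\int_0^T\langle G,\eta\dot v\rangle_*\,dt=\Lambda_\tau(p,Z)-\ell(\tau).
$$
The products $\eta\dot v$ span a dense subspace of the $\mathcal B([0,T])\otimes\F_T$-measurable elements of $L^2(V_0)$, and $G$ has this measurability. This proves \eqref{weak}.

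Next we bound a test triple in terms of $\|\Lambda_\tau\|$. We have
$$
\E\|\phi\|_H^2=\sum_{i,j}\E[m_im_j]\,\langle v_i,v_j\rangle_H .
$$
By the isometry, $\E[m_im_j]$ is absolutely continuous in $t$ with derivative $\E\langle z_i,z_j\rangle_{K_0}$. The ordinary product rule therefore gives
$$
\frac{d}{dt}\E\|\phi\|_H^2=2\E\langle\phi,a\rangle_H+\E\|\psi\|_K^2 .
$$
Hence, at the element $P=e^{-\beta t}(\phi,\psi)$ of $\X$,
$$
2\Lambda_\tau(P)=\int_0^Te^{-\beta t}\Big(\frac{d}{dt}\E\|\phi\|_H^2-2\E\langle A_x\phi,\phi\rangle_*+\E\|\psi\|_K^2\Big)dt .
$$
Integrate the first term by parts, using $\phi(0)=0$, and apply \eqref{coercive} to the second. This gives
$$
e^{-\beta T}\E\|\phi(T)\|_H^2+(\beta-\alpha_2)\|\phi\|_{-\beta}^2+\|P\|_\X^2\le2\Lambda_\tau(P).
$$
The right side is at most $2\|\Lambda_\tau\|\,\|P\|_\X\le\|\Lambda_\tau\|^2+\|P\|_\X^2$, so
\begin{equation}\label{key}
\|P\|_\X\le2\|\Lambda_\tau\|,\qquad
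e^{-\beta T}\E\|\phi(T)\|_H^2+(\beta-\alpha_2)\|\phi\|_{-\beta}^2\le\|\Lambda_\tau\|^2 .
\end{equation}

The first bound controls $\phi$ in $L^2(V_0)$, and the second controls $\phi(T)$ in $L^2(\Omega;H)$. Thus $|\ell(\tau)|\le c\|\Lambda_\tau\|$ with $c$ independent of $\tau$. So $\Lambda_\tau\mapsto\ell(\tau)$ is a well-defined linear functional of norm at most $c$ on a subspace of $\X^*$. Extend it to $\X^*$ with the same bound. By the Riesz theorem it is evaluation at some $(p,Z)\in\X$ of norm at most $c$, and by \eqref{weak} this pair solves \eqref{linear}.

If $\xi=0$ and $h\in\LF(H)$, then $|\ell(\tau)|\le\|h\|_\beta\|\phi\|_{-\beta}$. By \eqref{key} we may take $c=(\beta-\alpha_2)^{-1/2}\|h\|_\beta$, and the solution satisfies
\begin{equation}\label{small}
\|(p,Z)\|_\X^2\le\frac{\|h\|_\beta^2}{\beta-\alpha_2}.
\end{equation}

\medskip
{\bf Step 2: Uniqueness for the linear equation.}
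Let $(p,Z)\in\X$ solve \eqref{linear} with $\xi=0$ and $h=0$. Fix a time $t_0$ at which the equation holds a.s., and an event $O\in\F_{t_0}$. The function
$$
w(t)=\E\Big[\mathbb I_O\int_t^Tp(s)\,ds\Big],\qquad t_0\le t\le T,
$$
is absolutely continuous with values in $V_0$. Multiplying \eqref{linear} by $\mathbb I_O$ and taking expectations gives $\E[\mathbb I_Op(t)]=A_xw(t)$, for $t=t_0$ and for a.e.\ $t>t_0$. Hence $-\dot w=A_xw$, and
$$
-\frac{d}{dt}\|w\|_H^2=2\langle A_xw,w\rangle_*\le\alpha_2\|w\|_H^2 .
$$
So $e^{\alpha_2t}\|w(t)\|_H^2$ is nondecreasing. It vanishes at $T$, whence $w=0$ and $\E[\mathbb I_Op(t_0)]=0$. As $O\in\F_{t_0}$ is arbitrary, $p(t_0)=0$. This applies to a.e.\ $t_0$, so $p=0$. Then $\int_t^TZ\,dW=0$ for a.e.\ $t$, and $Z=0$ by the isometry.

\medskip
{\bf Step 3: General case.}
Given $h\in\LF(H)$, solve \eqref{linear} in $\X$ with the data $\theta(T)-\xi_\chi$ and $h+A_x\chi-h_\chi$, and add $(\chi,Z_\chi)$ to the result. By \eqref{chi} and Steps 1--2, this gives the unique pair $(p^h,Z^h)\in(\chi,Z_\chi)+\X$ that satisfies \eqref{linear} with the data $\theta(T)$ and $h$. Extend it by $(\theta,0)$, let $F^h$ be the driver evaluated along it, and put
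$$
(\Gamma h)(t)=-\E[F^h(t)|\F_t].
$$
By Assumption \ref{A2} and \eqref{adv}, $\Gamma$ maps $\LF(H)$ into itself. It does not depend on $\beta$. The solutions of \eqref{BSPDE} are exactly the pairs $(p^h,Z^h)$ with $\Gamma h=h$.

The difference $(p,Z)=(p^h-p^{h'},Z^h-Z^{h'})$ lies in $\X$, vanishes after $T$, and solves \eqref{linear} with the data $0$ and $h-h'$. By uniqueness it obeys \eqref{small}. The Lipschitz condition and \eqref{adv} now give
\begin{equation}\label{contraction}
\|\Gamma h-\Gamma h'\|_\beta^2\le C(1+\kappa^2)\big(\|p\|_\beta^2+\|Z\|_\beta^2\big)
\le\frac{C(1+\kappa^2)}{(\alpha_1\wedge1)(\beta-\alpha_2)}\,\|h-h'\|_\beta^2 .
\end{equation}
For large $\beta$ the map $\Gamma$ is a contraction, so it has exactly one fixed point. Properties (i) and (ii) say that the corresponding pair belongs to $\LF(V)\times\LF(K)$.
\end{proof}

\begin{remark}\label{general}
Step 3 applies to any driver that maps $\LF(V)\times\LF(K)$ into $\LF(H)$ and is Lipschitz for the norms $\|\cdot\|_\beta$, with a constant independent of $\beta\ge0$. The proof is also unchanged if $V_0$ is replaced by $V$ and $\chi$ by $0$. It therefore covers the other reading of \eqref{BSPDE}, in which the equation holds in $V^*$ and no Dirichlet condition is imposed.
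\end{remark}

\section{Maximum principles}

We return to Problem \ref{problem}, keeping Assumption \ref{A1}. The adjoint $A_x^*:V_0\to V_0^*$ satisfies \eqref{coercive} on $V_0$, which is all that the proof of Theorem \ref{main} uses when $\chi=0$. The duality relation, usually obtained from the infinite-dimensional It\^o formula, also follows from \eqref{key}.

\begin{prop}\label{duality}
Let $k\in\LF(H)$, $\Psi\in\LF(K)$ and $Y\in\LF(V_0)$ satisfy
$$
Y(t)=\int_0^t(A_xY+k)\,ds+\int_0^t\Psi\,dW\quad\text{in }V_0^*,\qquad 0\le t\le T.
$$
Then, for $\beta>\alpha_2$,
\begin{equation}\label{forward}
e^{-\beta T}\E\|Y(T)\|_H^2+(\beta-\alpha_2)\|Y\|_{-\beta}^2\le\alpha_1^{-1}\|k\|_{-\beta}^2+\|\Psi\|_{-\beta}^2 .
\end{equation}
If $(p,Z)\in\X$ solves \eqref{linear} with $A_x^*$ in place of $A_x$, then
\begin{equation}\label{dual}
\E\langle\xi,Y(T)\rangle_H+\E\int_0^T\langle h,Y\rangle_*\,dt=\E\int_0^T\big(\langle p,k\rangle_H+\langle Z,\Psi\rangle_K\big)dt .
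\end{equation}
\end{prop}

\begin{proof}
Form $\Lambda_\tau$ with $A_x^*$. By \eqref{weak} and Step 2, only $0\in\X$ is annihilated by every $\Lambda_\tau$, so these functionals are dense in $\X^*$. Hence there are test triples $\tau_n$ with $a_n-A_x\phi_n\to k$ in $L^2(V_0^*)$ and $\psi_n\to\Psi$ in $L^2(K)$. By \eqref{key}, $\phi_n$ converges in $L^2(V_0)$ to some $\phi$, and $\phi_n(T)$ converges in $L^2(\Omega;H)$.

Integration by parts in each product $m_iv_i$ gives $\phi_n(t)=\int_0^ta_n\,ds+\int_0^t\psi_n\,dW$. So $\phi$ solves the same equation as $Y$, with $\phi(T)=\lim\phi_n(T)$. The process $w(t)=\int_0^t(Y-\phi)\,ds$ satisfies $\dot w=A_xw$ and $w(0)=0$ pathwise, and vanishes as in Step 2. Thus $Y=\phi$. Passing to the limit in \eqref{key} gives \eqref{forward}, whose right side bounds $\lim\|\Lambda_{\tau_n}\|^2$. Passing to the limit in \eqref{weak} gives \eqref{dual}.
\end{proof}

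Let $(\mathcal G_t)$ be a subfiltration of $(\F_t)$, and regard $\Sigma=(\sigma,\gamma)$ as $K_0$-valued. As in \cite{GHWZ}, solvability of the state equation is part of the setting.

\begin{assumption}\label{A3}\mbox{}
\begin{enumerate}[(i)]
\item The prescribed histories are deterministic and square integrable. The set $\mathcal U^{ad}$ is convex and consists of square-integrable $(\mathcal G_t)$-predictable fields. For each $u\in\mathcal U^{ad}$, equation \eqref{state}, read in $V_0^*$, has a solution $X\in\LF(V)$ with $X(T)\in L^2(\Omega;H)$. Along it, $b\in\LF(H)$, $\Sigma\in\LF(K)$, and $f$ and $g$ are integrable.
\item The functions $b,\Sigma,f$ are predictable and $C^1$ in $\by$, and $g$ is $\F_T$-measurable and $C^1$ in $X$. The derivatives of $b$ and $\Sigma$ are bounded. Moreover, $|\nabla_\by f|\le f_0+C|\by|$ and $|g_X|\le g_0+C|X|$, with $f_0\in L^2(H)$ and $g_0\in L^2(\Omega;H)$.
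\end{enumerate}
\end{assumption}

On fields that vanish before time $0$, the adjoint of $S$ in $L^2([0,T]\times D)$ is
$$
S^*Y(s,y)=\int_{D\cap(y-R_\varrho)}\int_s^{(s+\delta)\wedge T}Q(t,s,x,y-x)Y(t,x)\,dtdx .
$$
By \eqref{ret} and duality, $\|S^*Y\|_\beta\le\kappa\|Y\|_\beta$ for $\beta\ge0$. The Hamiltonian is
$$
\Ham=f+bp+\langle\Sigma,Z\rangle_{K_0}.
$$
Fix $\widehat u\in\mathcal U^{ad}$ with state $\widehat X$. Subscripts denote partial derivatives, and a hat denotes evaluation at $\widehat\by=(\widehat X,S\widehat X,\widehat u,S\widehat u)$. The adjoint equation is \eqref{linear} with $A_x^*$ in place of $A_x$ and
$$
\xi=g_X(\widehat X(T)),\qquad h(t)=\widehat\Ham_X(t)+\E\big[S^*\widehat\Ham_{\overline X}(t)\,\big|\,\F_t\big].
$$
Here $S^*\widehat\Ham_{\overline X}$ is our reading of the dual derivative $\nabla^*_{S_X}H$ in \cite{GHWZ}. By Remark \ref{general}, the adjoint equation has a unique solution $(p,Z)\in\X$. From now on $\Ham(\by)$ is evaluated at this pair, and we put
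$$
\mathcal D=\widehat\Ham_u+S^*\widehat\Ham_{\overline u}.
$$

For $u\in\mathcal U^{ad}$, apply \eqref{dual} to $Y=X-\widehat X$. The result is
\begin{multline*}
\E\int_Dg_X(\widehat X(T))Y(T)\,dx+\E\int_0^T\!\!\int_D\big(\widehat\Ham_XY+\widehat\Ham_{\overline X}SY\big)dxdt\\
=\E\int_0^T\!\!\int_D\big(\Ham(\by)-\Ham(\widehat\by)-f(\by)+f(\widehat\by)\big)dxdt .
\end{multline*}
Rearranging, we obtain
\begin{equation}\label{expansion}
J(u)-J(\widehat u)=\E\int_0^T\!\!\int_D\mathcal D\cdot(u-\widehat u)\,dxdt+\mathcal R(u),
\end{equation}
where
\begin{align*}
\mathcal R(u)={}&\E\int_0^T\!\!\int_D\big(\Ham(\by)-\Ham(\widehat\by)-\nabla_\by\Ham(\widehat\by)\cdot(\by-\widehat\by)\big)dxdt\\
&+\E\int_D\big(g(X(T))-g(\widehat X(T))-g_X(\widehat X(T))Y(T)\big)dx .
\end{align*}
The functions $\nabla_\by\Ham$ and $g_X$ are continuous, and are bounded by a square-integrable field plus a multiple of the size of the argument. They therefore act continuously on $L^2$. By the mean value formula, $\by\mapsto\E\int_0^T\int_D(\Ham(\by)-\Ham(\widehat\by))\,dxdt$ and the analogous functional of $g$ are Fr\'echet differentiable on $L^2$. The two terms of $\mathcal R(u)$ are their first-order Taylor remainders.

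\subsection{A sufficient maximum principle}

\begin{thm}
Let Assumptions \ref{A1} and \ref{A3} hold, together with the following conditions.
\begin{itemize}
\item (Concavity) The maps $\by\mapsto\Ham(\by)$ and $X\mapsto g(x,X)$ are concave for a.e.\ $(t,x,\omega)$.
\item (Maximum condition) For every $u\in\mathcal U^{ad}$,
$$
\E\big[\Ham(\widehat X,S\widehat X,u,Su)-\Ham(\widehat\by)\,\big|\,\mathcal G_t\big]\le0\quad\text{a.e.}
$$
\end{itemize}
Then $\widehat u$ solves Problem \ref{problem}.
\end{thm}

\begin{proof}
Concavity gives $\mathcal R(u)\le0$. Apply the maximum condition to $\widehat u+\epsilon(u-\widehat u)$, integrate over $(t,x,\omega)$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $\E\int_0^T\int_D\mathcal D\cdot(u-\widehat u)\,dxdt\le0$. By \eqref{expansion}, $J(u)\le J(\widehat u)$.
\end{proof}

\subsection{A necessary maximum principle}

A field $\vartheta$ is an \emph{admissible direction} if $\widehat u+\epsilon\vartheta\in\mathcal U^{ad}$ for all small $\epsilon>0$.

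\begin{assumption}\label{A4}
The field $\pi(x)\mathbb I_{(t_0,T]}(t)$ is an admissible direction whenever $t_0\in[0,T]$ and $\pi$ is a bounded $\mathcal G_{t_0}$-measurable field that vanishes outside a bounded deterministic set.
\end{assumption}

\begin{thm}\label{necessary}
Under Assumptions \ref{A1}, \ref{A3} and \ref{A4}, the following statements are equivalent, and both hold if $\widehat u$ is optimal.
\begin{enumerate}[(i)]
\item $\frac{d}{d\epsilon}J(\widehat u+\epsilon\vartheta)\big|_{\epsilon=0+}=0$ for every bounded admissible direction $\vartheta$.
\item $\E[\mathcal D(t,x)|\mathcal G_t]=0$ for a.e.\ $(t,x,\omega)$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $u=\widehat u+\epsilon\vartheta$ and $Y=X-\widehat X$. Since $b$ and $\Sigma$ are Lipschitz, \eqref{ret} bounds the right side of \eqref{forward} by $C'(\|Y\|_{-\beta}^2+\epsilon^2\|\vartheta\|_{-\beta}^2)$, with $C'$ independent of $\beta$. Choosing $\beta>\alpha_2+C'$ shows that $\by-\widehat\by$ and $Y(T)$ are $O(\epsilon)$ in $L^2$. Hence $\mathcal R(u)=o(\epsilon)$, and \eqref{expansion} gives
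$$
\frac{d}{d\epsilon}J(\widehat u+\epsilon\vartheta)\Big|_{\epsilon=0+}=\E\int_0^T\!\!\int_D\E[\mathcal D(t,x)|\mathcal G_t]\cdot\vartheta(t,x)\,dxdt .
$$
Thus (ii) implies (i). The directions in Assumption \ref{A4} span a dense subspace of the square-integrable $(\mathcal G_t)$-predictable fields. So if the derivative vanishes along all of them, then (ii) holds. This is the case under (i). It is also the case when $\widehat u$ is optimal, because both $\pi$ and $-\pi$ are allowed.
\end{proof}

\begin{remark}
Theorem \ref{necessary} differs from \cite[Theorem 3.2]{GHWZ}, where (ii) is stated after integration over $D$. For bounded $D$ the integrated condition follows from (ii), but it does not imply (i) when controls may depend on $x$. For example, take $b=\Sigma=g=0$ and $f=c(x)u$, where $c\ne0$ is bounded and $\int_Dc\,dx=0$. Then $\mathcal D=c$ has integral zero, while the derivative of $J$ in the direction $c$ is $T\|c\|_H^2>0$.
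\end{remark}

\end{document}
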